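\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\polylog}{\mathsf{polylog}}

\title{Nonparametric Estimation of Heterogeneous Treatment Effects\\ with Limited Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The estimator of Gao and Han for a heterogeneous treatment effect (HTE) keeps the best matched treatment--control pairs and discards the other observations. We ask whether the discarding can be done while the data are being read. In their random design model, with H\"older smoothness at most one, $n$ observations per group and a density ratio bound $\kappa\ge2$, we bound the minimax risk of estimators that make $p$ passes with $S\gtrsim\log n$ bits of memory. The bounds match up to logarithmic factors for all $\kappa\le n$ at constant noise, and for bounded $\kappa$ at noise levels down to zero. A gap remains only when low noise, poor overlap and small memory occur together. Outside this case, the factor $n^2/\kappa$ in their rate becomes $n\min\{pS,n\}/\kappa$, and one further term appears. In particular, for bounded $\kappa$ their rate requires $pS$ to be nearly linear in $n$ if there is no noise, or if the noise is constant and the baseline is sufficiently rough. The proof rests on two inequalities for the part of a score that a multi-pass algorithm can retain.
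\end{abstract}

\tableofcontents

\section{Introduction and Main Results}
A treatment effect is often smoother than the baseline response to which it is added. Gao and Han \cite{GH20} showed how to profit from this when nothing is known about the covariate densities except overlap. Among the $n^2$ treatment--control pairs a few are unusually close, and their estimator averages over those pairs only. It may therefore use a small part of the sample, but it searches the whole sample to find that part. We study how far the memory used by this search can be reduced, by any method.

We work in their random design model. For $i\in[n]$ we observe
\[
Y_i^0=\mu_0(X_i^0)+\xi_i^0,\qquad Y_i^1=\mu_0(X_i^1)+\tau(X_i^1)+\xi_i^1,
\]
where $\mu_0$ is the baseline and $\tau$ is the HTE. For $\beta\in(0,1]$, let $\mathcal H_d(\beta)$ be the set of functions on $\R^d$ that vanish outside $[0,1]^d$ and satisfy $|f(x)-f(y)|\le L\|x-y\|_2^\beta$, with $L>0$ fixed. These functions are bounded by $L$.

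\begin{assumption}[Smoothness]\label{a1}
$\mu_0\in\mathcal H_d(\beta_\mu)$ and $\tau\in\mathcal H_d(\beta_\tau)$, where $0<\beta_\mu\le\beta_\tau\le1$.
\end{assumption}
\begin{assumption}[Covariates]\label{a2}
The covariates are independent, with $X_i^0\sim g_0$ and $X_i^1\sim g_1$. The unknown densities on $[0,1]^d$ satisfy $g_0\le\kappa g_1$ and $g_1\le\kappa g_0$. They may vanish or be unbounded.
\end{assumption}
\begin{assumption}[Noise]\label{a3}
The noises are independent of each other and of the covariates, with mean zero and variance $\sigma^2\ge0$.
\end{assumption}

\begin{definition}[Streaming estimator]
A $(p,S)$-estimator reads the sequence $(X_1^0,Y_1^0)$, $(X_1^1,Y_1^1)$, \dots, $(X_n^0,Y_n^0)$, $(X_n^1,Y_n^1)$ in $p$ passes and keeps a state in $\{0,1\}^S$. Each new state is an arbitrary measurable function of the old state, the current observation, its position, the pass number and a random seed. The estimate $\hat\tau$ is a function of the seed and of the list $\sM$ of the states at the ends of the $p$ passes.
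\end{definition}

Computation is unrestricted. The quantity of interest is
\[
R(p,S)\triangleq\inf_{(p,S)\text{-estimators}}\ \sup\ \E\|\hat\tau-\tau\|_{L_1(g_0)},
\]
where the supremum is over all models satisfying Assumptions \ref{a1}--\ref{a3}. Throughout the paper,
\begin{equation}\label{eq:range}
2\le\kappa\le n,\qquad \kappa\sigma^2\le n,\qquad S\ge C_0\log n,\qquad n\ge C_0,
\end{equation}
for a large constant $C_0=C_0(d,\beta_\mu,\beta_\tau,L)$. Put $B=\min\{pS,n\}$, $D=d(\beta_\mu^{-1}+\beta_\tau^{-1})$, and
\[
r_1=\Big(\frac{\kappa}{nB}\Big)^{\frac1D},\quad
r_2=\Big(\frac{\kappa\sigma^2}{nB}\Big)^{\frac1{2+D}},\quad
r_3=\Big(\frac{\kappa\sigma^2}{n}\Big)^{\frac{\beta_\tau}{2\beta_\tau+d}},\quad
r_4=\Big(\frac\kappa n+\frac1B\Big)^{\frac{\beta_\tau}d}.
\]

\begin{theorem}[Limited Memory]\label{thm:main}
Under Assumptions \ref{a1}--\ref{a3} and \eqref{eq:range},
\[
R(p,S)=\widetilde\Theta(r_1+r_2+r_3+r_4),
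\]
provided that at least one of the following holds:
\[
\text{\rm(i) }\sigma\ge r_1;\qquad
\text{\rm(ii) }B\ge\kappa n^{\beta_\mu/\beta_\tau};\qquad
\text{\rm(iii) }\min\{\kappa,n/B\}\le\polylog(n).
\]
If none of them holds, the upper bound is still valid, and the lower bound is valid after division by $\min\{\kappa,n/B\}^{\beta_\tau/d}$.
\end{theorem}

Condition (i) covers $\sigma=1$ for every $\kappa$, and (iii) covers bounded $\kappa$ for every $\sigma$. At $B=n$, the sum $r_1+r_2+r_3$ is the rate in \cite[Theorem 2]{GH20}. Limited memory replaces $n^2$ by $nB$ in that rate, and extra passes help only through the product $pS$. The part $(\kappa/n)^{\beta_\tau/d}$ of $r_4$ is missing from the statement in \cite{GH20}, but it is needed even without a memory limit. For instance, the risk does not tend to zero when $\sigma=0$ and $\kappa=n$.

The dependence on $\kappa$ deserves a comment. Where the treated are rare there are only about $n/\kappa$ of them. This suggests storing the rare observations and letting the others stream past, which would give $n\min\{B,n/\kappa\}$ candidate pairs. Overlap would then play no role in $r_1$ and $r_2$ once $B\le n/\kappa$. Theorem \ref{thm:main} rules this out: the correct count is $nB/\kappa$, so the costs of poor overlap and of limited memory multiply. The reason is that the rare group can change from place to place, and a small memory cannot record where.

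\begin{corollary}[Memory Needed for the Rate of \cite{GH20}]\label{cor}
In the setting of Theorem \ref{thm:main}, fix $\kappa\ge2$. The smallest $pS$ at which the rate of \cite[Theorem 2]{GH20} is attainable up to logarithmic factors is
\[
\widetilde\Theta\Big(\min\Big\{n,\ n^{\frac{d\beta_\tau}{\beta_\mu(2\beta_\tau+d)}}\Big\}\Big)\quad\text{if }\sigma=1,
\qquad\qquad \widetilde\Theta(n)\quad\text{if }\sigma=0.
\]
\end{corollary}

The second entry of the minimum is of order $r_3^{-d/\beta_\mu}$, the metric entropy of the \emph{baseline} class at the accuracy wanted for $\tau$. Thus one needs enough memory for the whole sample, or for a description of the baseline at that accuracy. For $\sigma=1$, $d=2$, $\beta_\tau=1$ and $\beta_\mu=1/2$, a constant number of passes requires $\widetilde\Theta(n)$ bits, although $\widetilde\Theta(\sqrt n)$ bits suffice to write down the answer.

\subsection{Related works}
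After \cite{GH20}, Kennedy, Balakrishnan, Robins and Wasserman \cite{KBRW24} obtained pointwise minimax rates with a smooth propensity score, under conditions on the covariate density. Liu and Neykov \cite{LN26} study global losses, and Hou and Li \cite{HL26} study rough covariate densities. Close pairs also drive recent results on variance estimation \cite{AL26,DMRW26}. These works put no limit on memory. Like the lower bounds of \cite{RTLV09,KBRW24}, ours uses a prior under which a single observation is uninformative. Our hard functions are chosen before the covariates are drawn, whereas those of \cite{GH20} depend on the realized covariates.

The closest results on memory concern uniformity testing on $N$ symbols at distance $\delta$. Diakonikolas, Gouleakis, Kane and Rao \cite{DGKR19} store a small sample and compare the rest of the stream with it, an idea that our estimator borrows. For one pass they prove $nS\gtrsim N/\delta^2$, and the tight bound $nS\gtrsim N\log N/\delta^4$ in a restricted range. Li and Lyu \cite{LL25} extend the former bound to several passes, up to logarithmic factors. See \cite{Din20,BGL24} for other multi-pass lower bounds. Our problem needs three things that these bounds do not supply. Information must be bounded locally, around a mixture whose latent structure the algorithm can already detect. The bound must gain a factor $1/\kappa$. It must also survive at $\sigma=0$.

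We use several ideas from communication complexity. The cut-and-paste identity is due to Bar-Yossef, Jayram, Kumar and Sivakumar \cite{BJKS04}, and bounds on an advantage that are linear in the information appear in \cite{BM13}. Lemma \ref{lem:two} is an $L_2$ analogue of the tensorization of symmetric strong data processing inequalities \cite{LCV17}, which were applied to estimation in \cite{HLPS19,Liu21}. Reducing a correlated source to a product source with common randomness is an idea from \cite{HLPS19}. Bounding the score retained by a short message and then applying the van Trees inequality \cite{GL95} follows \cite{BHO20}. To our knowledge, Lemmas \ref{lem:L2} and \ref{lem:L1} and the resulting trade-off are new.

\subsection{Notations}
Let $[n]=\{1,\dots,n\}$, $a\wedge b=\min\{a,b\}$, $a\vee b=\max\{a,b\}$ and $\Lambda=\lceil\log n\rceil$. The constants $c,C$ and those in $\lesssim$ and $\asymp$ depend only on $(d,\beta_\mu,\beta_\tau,L)$, and $o(1)$ is uniform in the other parameters. The notation $\widetilde\Theta$ hides powers of $\Lambda$. For a signed measure, $\|\cdot\|_1$ is the total mass of its absolute value. We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, which is at most $2$ and at most the Kullback--Leibler divergence.

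\subsection{Organization}
Section \ref{sec:upper} gives the estimator. Section \ref{sec:lower} states the lower bound and its two main lemmas, and Section \ref{sec:disc} discusses what remains open. The proofs are in the appendices.

\section{Estimator Construction}\label{sec:upper}
Fix a target accuracy $\varepsilon\le1$, and let $\varepsilon_i=2^i\varepsilon$ for all $i\ge0$ with $2^i\varepsilon\le1$. At scale $i$, the \emph{windows} are the largest dyadic cubes of side at most $\varepsilon_i^{1/\beta_\tau}$. The \emph{cells} are the largest dyadic cubes of side at most $\varepsilon_i^{1/\beta_\mu}$. Cells refine windows. A treatment--control pair in one cell estimates $\tau$ on the surrounding window with bias $O(\varepsilon_i)$.

Algorithm \ref{alg} stores a few controls per window and waits for treated observations in their cells. It replaces the stored controls periodically, so that the same memory yields many pairs. The coarser scales serve regions where $g_0$ is small.

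\begin{algorithm}[ht]
\caption{Matching in a Stream}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} accuracy $\varepsilon$ and integers $k,b$.
\STATE Cut $[n]$ into rounds of $2b$ consecutive indices, ignoring any remainder.
\FOR{each scale $i$, each window $w$ at that scale, and each round}
\STATE In the first half of the round, store the first $k$ controls in $w$, called anchors.
\STATE In the second half, pair each treated observation in $w$ with the latest unpaired anchor in its cell, if there is one.
\STATE Update the number $Z_w$ of pairs in $w$ and the sum of their differences $Y^1-Y^0$.
\ENDFOR
\STATE {\bfseries Output:} at $x$, take the finest scale whose window $w\ni x$ has $Z_w\ge1+\sigma^2/\varepsilon^2$, and return its mean difference clipped to $[-L,L]$. Return $0$ if there is no such scale.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{a1}--\ref{a3} and \eqref{eq:range}, $R(p,S)\le\polylog(n)\,(r_1+r_2+r_3+r_4)$.
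\end{theorem}

With $W$ windows and $N$ cells, a window that is not too light receives about $\frac{n}{\kappa W}(1\wedge\frac BN)$ pairs or more. The four terms come from requiring this number to exceed $1+\sigma^2/\varepsilon^2$, and from requiring $B$ to exceed $W$.

\section{Minimax Lower Bound}\label{sec:lower}
\begin{theorem}\label{thm:lower}
Under Assumptions \ref{a1}--\ref{a3} and \eqref{eq:range}, and already for Gaussian noise,
\[
R(p,S)\ge\frac{1}{\polylog(n)}\Big((r_1\wedge n^{-\beta_\mu/d})+(r_2\wedge\sigma)+r_3+r_4\Big).
\]
\end{theorem}

The last two terms are routine. For the first two, we let a hidden coin in each cell choose a minority group, which receives a fraction $\rho\asymp1/\kappa$ of the observations there. A change of $\tau$ moves the minority outcomes. A small compensating move of the majority outcomes keeps the law of a single observation fixed. We must show that the law of $\sM$ then changes slowly, and we do so in the following general setting.

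A \emph{Poisson stream} has $N$ cells with disjoint mark spaces and independent latent variables $\lambda_1,\dots,\lambda_N$. Given these variables, the cells generate independent Poisson processes $\omega_j$ of points $z=(\text{time},\text{mark})$, with times in $[0,1]$. The intensity $\nu_\lambda$ of a cell depends on its own latent variable $\lambda$ and has total mass $t$, where $Nt\le10n$. We put $\bar\nu=\E\nu_\lambda$. Laws may differ between cells, although we usually drop the cell index. Every measure on points below is Lebesgue measure in time multiplied by a measure on marks.

A deterministic algorithm with $O(S)$ bits reads all points in time order $p$ times, and $\sM$ lists its $p$ final states. A \emph{direction} assigns a signed measure $\dot\nu_\lambda\ll\nu_\lambda$ to each cell. Its effect on the law of $\sM$ through cell $j$ is the signed measure
\begin{equation}\label{eq:Gamma}
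\Gamma_j=\E\Big[\Big(\sum_{z\in\omega_j}\frac{d\dot\nu_\lambda}{d\nu_\lambda}(z)-\int d\dot\nu_\lambda\Big)\1(\sM\in\cdot)\Big].
\end{equation}
This is linear in the direction, and $\|\Gamma_j\|_1\le2\E\|\dot\nu_\lambda\|_1$.

\begin{lemma}\label{lem:L2}
Group the cells into $W$ windows. Suppose that each cell has a nonrandom measure $q$ such that
\[
q\le\nu_\lambda,\qquad q\lesssim\rho\bar\nu,\qquad|\dot\nu_\lambda|\le sq,\qquad\int d\dot\nu_\lambda=0,\qquad\E\dot\nu_\lambda=0.
\]
Then $\sum_w\|\sum_{j\in w}\Gamma_j\|_1\lesssim(W\Lambda^3s^2\rho tB)^{1/2}$.
\end{lemma}

An algorithm that holds $B$ points at a time finds about $tB$ pairs within cells, and a fraction of order $\rho$ of them join the two groups. Lemma \ref{lem:L2} says that no algorithm does much better. In our application $s$ is proportional to $1/\sigma$, so low noise requires a second inequality.

\begin{lemma}\label{lem:L1}
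Let $t\le1$, and split the mark space of each cell into $G$ fixed subcells, each of $\nu_\lambda$-mass $t/G$. Let $q_\lambda\le\nu_\lambda$ give each subcell mass at most $2\rho t/G$ and satisfy $\E q_\lambda\lesssim\rho\bar\nu$. Suppose that for each subcell $A$ there is a function $\lambda^A$ of $\lambda$ that determines $\nu_\lambda$ outside $A$, and that $\E[\dot\nu_\lambda\mid\lambda^A]=0$ on $A$. Then for every $s>0$,
\[
\sum_j\|\Gamma_j\|_1\lesssim\frac{\Lambda s\rho tB}{G}+\sum_j\E\big\|(|\dot\nu_\lambda|-sq_\lambda)_+\big\|_1 .
\]
\end{lemma}

We apply Lemma \ref{lem:L1} to a baseline with independent Gaussian fluctuations at many dyadic scales, which take the place of noise. At depth $k$ the score grows like $2^{k\beta_\mu}$, while $G=2^{kd}$. Since $\beta_\mu\le d$, the finer scales cost only a logarithmic factor.

\section{Further Discussions}\label{sec:disc}
We have not determined the rate when conditions (i)--(iii) all fail. In that case the relevant cells contain many observations and the noise is low, so neither lemma gives the term $r_1$. We also do not treat smoothness above one, or $\kappa$ close to one. The hard densities vanish between cells, as the model of \cite{GH20} allows, and we make no claim that the lower bound holds for densities bounded away from zero.

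Our estimators must describe the whole function $\tau$. If a query point were announced before the stream, all the memory could be spent near it, which is a different problem. Finally, the estimate may use the last state of every pass. This makes the lower bound stronger, is used by the upper bound when $p>1$, and makes no difference when $p=1$.

\appendix
\section{Auxiliary Lemmas}
We use three standard facts.
\begin{itemize}
\item \emph{Mecke's formula} \cite{LP17}. For a Poisson process $\omega$ of intensity $\nu$ and nonnegative or integrable $F$, we have $\E\sum_{z\in\omega}F(z,\omega)=\int\E F(z,\omega+z)\,\nu(dz)$.
\item \emph{The Efron--Stein inequality} \cite{BLM13}. If $Z$ is a function of independent variables and $Z^{(i)}$ does not depend on the $i$-th one, then $\operatorname{Var}Z\le\sum_i\E(Z-Z^{(i)})^2$.
\item \emph{McShane's theorem} \cite{McS34}. For $\beta\le1$, a real $\beta$-H\"older function on a subset of $\R^d$ extends to $\R^d$ with the same constant.
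\end{itemize}

\begin{lemma}[Cut and paste]\label{lem:cut}
Let $P[x]$, $x=(x_0,\dots,x_r)$, be probability laws with densities of the form $\prod_ia_i(x_i,\cdot)$, $a_i\ge0$, with respect to a common measure.
\begin{enumerate}
\item[(a)] Exchanging some coordinates between $x$ and $y$ does not change $H(P[x],P[y])$.
\item[(b)] Fix $x,y$, and let $P_I$ be the law for the input equal to $x$ on $I$ and to $y$ elsewhere. Put $\Delta=\sum_iH(P_{\{i\}},P_\emptyset)$. Then $H(P_I,P_\emptyset)\le\Delta$ for all $I$, and for disjoint $I,J,K$,
\[
\|P_{I\cup J\cup K}-P_{I\cup J}-P_{I\cup K}+P_I\|_1\le16\Delta^2 .
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[Two parties]\label{lem:two}
Let $\sL_1,\dots,\sL_N,\sR_1,\dots,\sR_N$ be independent, and let $\Pi$ take finitely many values, with $\bP(\Pi=\pi\mid\sL,\sR)=a_\pi(\sL)b_\pi(\sR)$. Let $u_j=u_j(\sL_j,\sR_j)\in\R^W$ be square integrable, with $\E[u_j\mid\sL_j]=\E[u_j\mid\sR_j]=0$. Let $\sL_j',\sR_j'$ be further independent variables whose laws are at most $e$ times those of $\sL_j,\sR_j$. Write $P_j[l,r]$ for the law of $(\Pi,\sL_{<j},\sR_{>j})$ given $(\sL_j,\sR_j)=(l,r)$. Then
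\[
\E\Big\|\E\Big[\sum_ju_j\Bigm|\Pi,\sR\Big]\Big\|_2^2\le8\sum_j\E\Big[\|u_j\|_2^2\Big(H^2(P_j[\sL_j,\sR_j],P_j[\sL'_j,\sR_j])+H^2(P_j[\sL_j,\sR_j],P_j[\sL_j,\sR'_j])\Big)\Big].
\]
\end{lemma}

\section{Proof of Main Theorems}
\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor}}
We compare Theorems \ref{thm:upper} and \ref{thm:lower}. Since $r_2^{2+D}=\sigma^2r_1^D$, the number $r_2$ lies between $\sigma$ and $r_1$. Under (i), $r_1\le r_2=r_2\wedge\sigma$ and the bounds match. Otherwise $r_2\le r_1$, and only $r_1$ has to be accounted for. Condition (ii) is equivalent to $r_1\le n^{-\beta_\mu/d}$. If it fails, then $1/n<(\kappa/B)^{\beta_\tau/\beta_\mu}$, and so
\[
r_1\le(\kappa/B)^{\beta_\tau/d}\le\min\{\kappa,n/B\}^{\beta_\tau/d}\,r_4 .
\]
This proves the theorem.

For the corollary with $\sigma=1$, the target rate is $n^{-2/(2+D)}+n^{-\beta_\tau/(2\beta_\tau+d)}$. The term $r_2$ is at most of this order exactly when $B$ is at least of the stated order, and then the same holds for $r_1$ and $r_4$. For $\sigma=0$ the target is $n^{-2/D}$. The term $r_1$ forces $B=\widetilde\Theta(n)$, which also suffices for $r_4$ because $D\ge2d/\beta_\tau$.

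\subsection{Proof of Theorem \ref{thm:upper}}
Let $\varepsilon=\Lambda^4(r_1+r_2+r_3+r_4)$, so that $\varepsilon\ge1/n$. If $\varepsilon>1$, output zero. Otherwise run Algorithm \ref{alg} with
\[
k=\Big\lfloor\frac{B}{\Lambda^2W}\Big\rfloor,\qquad b=\Big\lceil2kW\vee\Big(N\wedge\frac n{8\Lambda}\Big)\Big\rceil,\qquad\text{where }W=2^d\varepsilon^{-d/\beta_\tau},\ N=2^d\varepsilon^{-d/\beta_\mu}.
\]
For large $n$ we have $k\ge12\Lambda$ and $b\le n/(4\Lambda)$. Since $d/\beta_\tau\ge1$, the numbers of windows and cells at scale $i$ satisfy $W_i\le2^{-i}W$ and $N_i\le2^{-i}N$.

\paragraph{Memory.}
Use one slot for each scale, window and $l\in[k]$. In each round, the slot stores the cell and the outcome of the $l$-th anchor of its window. It counts the number $r$ of later anchors in that cell, and then takes the $(r+1)$-th treated observation of the second half in that cell, if there is one. It keeps its own count and sum over the rounds. This produces the pairs of Algorithm \ref{alg}, and no slot uses the state of another.

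Clip the outcomes to $[-n^4,n^4]$ and round them to multiples of $n^{-2}$. By Chebyshev's inequality this changes the risk by $O(n^{-2})$, and we ignore it below. A slot now takes $O(\Lambda)$ bits. There are at most $2kW\le2B/\Lambda^2$ slots, so they can be divided among the $p$ passes.

\paragraph{Number of pairs.}
Write $g_0(w)$ for the mass of $w$. Call a window at scale $i$ \emph{heavy} if $g_0(w)\ge2^{-i}/W_i$. The other windows have total mass at most $2^{-i}$. A heavy window has $M=N_i/W_i$ cells and satisfies $g_0(w)\ge1/W$ and $g_0(w)/M\ge1/N$.

Fix a heavy window. As $bg_0(w)\ge2k$, the Chernoff bound shows that every round has $k$ anchors, except with probability $ne^{-k/4}\le n^{-2}$. Condition on the set of controls that fall in $w$, and assume that this event holds. Let $\pi_j=g_0(j)/g_0(w)$ for the cells $j$ of $w$. One round yields $\sum_jA_j\wedge T_j$ pairs, where $A_j$ and $T_j$ are independent binomials with means $k\pi_j$ and at least $bg_0(w)\pi_j/\kappa$.

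A binomial with mean $m$ is at least $1\vee(m/2)$ with probability $\gtrsim1\wedge m$. Hence $\E(A_j\wedge T_j)\gtrsim\min\{\E A_j,\E T_j,\E A_j\E T_j\}$. The cells with $\pi_j\ge1/(2M)$ carry at least half of $\pi$, so the expected number of pairs in a round is
\[
\gtrsim\min\Big\{k,\ \frac b{\kappa W},\ \frac{kb}{\kappa N}\Big\}.
\]
Form $\Lambda$ disjoint groups of at least $n/(4b\Lambda)$ rounds, and let $Z$ count the pairs of one group. Using $b\lesssim kW\vee N$ and then the choice of $\varepsilon$,
\[
\E Z\gtrsim\frac{n}{\Lambda\kappa W}\Big(1\wedge\frac B{\Lambda^2N}\Big)\gtrsim\Lambda\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big).
\]
The variable $Z$ is the size of a maximum matching. Deleting an anchor or a treated observation lowers it by at most one, and does so for at most $2Z$ of them. By Efron--Stein, $\operatorname{Var}Z\le2\E Z$. Thus $\bP(Z<1+\sigma^2/\varepsilon^2)\le1/8$ for large $n$. The groups are independent, so a heavy window has $Z_w<1+\sigma^2/\varepsilon^2$ with unconditional probability at most $2n^{-2}$.

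\paragraph{Risk.}
The pairs and the selected scale depend only on the covariates, and the pairs at one scale are disjoint. If scale $i$ is selected, the conditional expected error is therefore $O(\varepsilon_i)$. For $i\ge1$ this requires scale $i-1$ to have too few pairs. If no scale is selected, the error is at most $L$, which is $O(\varepsilon_i)$ for the last scale. The risk is thus
\[
\lesssim\varepsilon+\sum_i\varepsilon_i(2^{-i}+2n^{-2})\lesssim\Lambda\varepsilon .
\]

\subsection{Proof of Theorem \ref{thm:lower}}
All bounds below are on Bayes risks, so we may fix the seed.

\subsubsection{The terms $r_3$ and $r_4$}
Take $\mu_0=0$ and $g_0=1$. Let $g_1=1/\kappa$ on $[1/4,3/4]^d$, and let it be constant on the rest of the cube. That constant lies in $[1,2]$, so Assumption \ref{a2} holds. Divide $[1/4,3/4]^d$ into $W$ equal cubes, and let $\tau$ have a bump of height $cW^{-\beta_\tau/d}$ with an independent random sign in each.

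Changing one sign changes the law of the data in total variation by at most a constant times
\[
\frac n{\kappa W}\ \wedge\ \Big(\frac{nW^{-2\beta_\tau/d}}{\kappa W\sigma^2}\Big)^{1/2}.
\]
The first bound is the chance of a treated observation in that cube, and the second is Pinsker's inequality. Choosing $W$ to make this a small constant, Assouad's method \cite{Tsy09} gives risk $\gtrsim(\kappa/n)^{\beta_\tau/d}\vee r_3$.

Next take $2pS\le W\lesssim pS$. Since $\sM$ has $pS$ bits, it carries on average at most half a bit about each sign. By Fano's inequality a constant fraction of the signs is misjudged in expectation, so the risk is $\gtrsim(pS)^{-\beta_\tau/d}$. Together these bounds give $r_3+r_4$.

\subsubsection{The prior for the first two terms}
The prior has two parameters: an accuracy $\varepsilon\in[n^{-2},1/\Lambda]$ and a depth $K\in\{0,\lceil3\log_2n\rceil\}$. Put $a=\varepsilon/\Lambda^3$ and $\rho=4/(4+3\kappa)\le2/5$.

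\paragraph{Geometry.}
Let $W\le N$ be the smallest powers of $2^d$ that are at least $\varepsilon^{-d/\beta_\tau}$ and $\varepsilon^{-d/\beta_\mu}$, respectively. Divide $[1/4,3/4]^d$ into $W$ equal cubes and shrink each by half about its center to get the windows. Divide each window into $N/W$ equal cubes and shrink them likewise to get the cells, which are the cubes of depth $0$.

For $1\le k\le K$, each cube of depth $k-1$ has $2^d$ cubes of depth $k$ at its corners, with side ratio $(1-1/K)/2$. Distinct cubes of depth $k\ge1$ are at distance $\gtrsim2^{-k}N^{-1/d}/\Lambda$. Let $\bar g$ be the uniform density on the union of the cubes of depth $K$.

\paragraph{Latent variables.}
The windows have independent parameters $\theta_w$, with a fixed smooth density $\varpi$ supported on $[-1/4,1/4]$. Consider a cell whose window has parameter $\theta$. A fair coin $\zeta\in\{0,1\}$ chooses its majority group, and the group weights are $\alpha_\zeta=1-\rho$ and $\alpha_{1-\zeta}=\rho$.

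Let $f$ be the standard logistic density, so that $|f'|\le f$, and put $\theta'=(-1)^\zeta\theta$. The function
\[
f_\zeta(y)=\frac{(1-\rho)f(y)-\rho f(y+\theta')}{1-2\rho}
\]
is a density comparable to $f$, because $\frac23e^{1/4}<1$. Let $\eta_\zeta$ be its $\upsilon$-quantile for an independent uniform variable $\upsilon$, and put $\eta_{1-\zeta}=\eta_\zeta+\theta'$. Thus $\eta_1-\eta_0=\theta$. The identity $(1-\rho)f_0(y)+\rho f_1(y+\theta)=f(y)$ and its mirror image give
\begin{equation}\label{eq:match}
\E[\alpha_i\1(\eta_i\in dy)]=\tfrac12f(y)\,dy\qquad\text{for }i=0,1\text{ and every }\theta .
\end{equation}
At fixed $(\zeta,\upsilon)$, implicit differentiation gives $|\partial_\theta\eta_\zeta|=\rho f(\eta_\zeta+\theta')/((1-2\rho)f_\zeta(\eta_\zeta))\lesssim\rho$. Hence
\begin{equation}\label{eq:speed}
\alpha_i|\partial_\theta\eta_i|\lesssim\rho\qquad(i=0,1).
\end{equation}
The pairs $(\zeta,\upsilon)$ are independent across cells. Finally, attach an independent standard Gaussian to every cube of depth $1,\dots,K$, and write $\gamma_k(x)$ for the one attached to the cube of depth $k$ containing $x$. On the support of $\bar g$, set
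\[
\mu_0(x)=a\eta_0+\sum_{k=1}^Ka_k\gamma_k(x),\qquad\tau(x)=a\theta_w,\qquad g_i(x)=\frac{\alpha_i\,\bar g(x)}{\bar\alpha_i}.
\]
Here $a_k=a2^{-k\beta_\mu}$, and $\bar\alpha_i$ is the average of $\alpha_i$ over the cells.

\paragraph{Validity.}
Let $\mathcal V$ be the event that $\bar\alpha_0\in[3/7,4/7]$, that all $|\eta_i|\le\Lambda^2$, and that all $|\gamma_k|\le\Lambda$. Since $N\ge\Lambda$ and there are at most $n^C$ cubes, $\bP(\mathcal V)=1-o(1)$. On $\mathcal V$, both density ratios are at most $\frac43\cdot\frac{1-\rho}\rho=\kappa$, and $g_0\le3\bar g$.

On the same event, $\mu_0$ differs by $O(a\Lambda^2)$ between cells. It differs by $O(a_k\Lambda)$ between points first separated at depth $k\ge1$. Also $\tau$ differs by $O(a)$ between windows. By the separation of the cubes, both H\"older constants are $O(1/\Lambda)$. This stays true when the functions are set to zero outside $(0,1)^d$. McShane's theorem now gives a model satisfying Assumptions \ref{a1}--\ref{a3}, with $\mathcal N(0,\sigma^2)$ noise.

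\subsubsection{Reduction to a derivative bound}
Let each cell generate Poisson points at rate $t=10n/N$. A point belongs to group $i$ with probability $\alpha_i$, has a covariate drawn from $\bar g$ conditioned on the cell, and has the corresponding outcome. Run the estimator by always waiting for the next point of the group that it needs. This requires an additional counter of $O(\log n)$ bits, and it selects the same points in every pass. On $\mathcal V$ both groups arrive at rate at least $30n/7$. So, except with probability $o(1)$, the estimator receives $2n$ observations with the correct law before time $1$.

In each of the two cases below, we modify this Poisson stream so that the joint law of $\theta=(\theta_w)$ and the points changes by $o(1)$ in total variation. For the resulting law $P_\theta$ of $\sM$ given $\theta$, we prove
\begin{equation}\label{eq:goal}
\sum_w\|\partial_{\theta_w}P_\theta\|_1\le W\qquad\text{for all }\theta .
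\end{equation}
Here $\partial_{\theta_w}P_\theta=\sum_{j\in w}\Gamma_j$ for the direction $\dot\nu_\lambda=\partial_{\theta_w}\nu_\lambda$, by differentiation of the Poisson likelihood.

To see that \eqref{eq:goal} suffices, let $\chi$ be clipping to $[-\delta,\delta]$, and let $x$ lie in window $w$. Integration by parts in $\theta_w$, as in the van Trees inequality, gives
\[
\bP(|a\theta_w-\hat\tau(x)|<a\delta)=\E\chi'(\theta_w-\hat\tau(x)/a)\le\delta\big(\|\varpi'\|_1+\E\|\partial_{\theta_w}P_\theta\|_1\big).
\]
Average over $x\sim\bar g$ and return to the original experiment. The expected $\bar g$-measure of $\{|\hat\tau-\tau|<a\delta\}$ is at most $C\delta+o(1)$. Since $g_0\le3\bar g$ on $\mathcal V$, a small constant $\delta$ gives
\[
\E\big[\|\hat\tau-\tau\|_{L_1(g_0)}\1_{\mathcal V}\big]\ge a\delta\,(1-3C\delta-o(1))\gtrsim\varepsilon/\Lambda^3 .
\]

\subsubsection{The term $r_2\wedge\sigma$}
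Since $r_1\wedge n^{-\beta_\mu/d}\ge1/n$, we may assume that $\sigma\ge1/n$. Take $\varepsilon=(r_2\wedge\sigma)/\Lambda$, $K=0$ and $\lambda=(\zeta,\upsilon)$. Modify the stream by clipping each $\eta_i$ to $[-\Lambda^2,\Lambda^2]$ and each outcome to $[-\sigma\Lambda,\sigma\Lambda]$. The means are then at most $a\Lambda^2\le\sigma/\Lambda^2$ in absolute value, and the modification has an effect with probability $o(1)$.

Let $\psi_m$ be the density of the clipped $\mathcal N(m,\sigma^2)$ law, with respect to Lebesgue measure plus the two end atoms. For $|m|\le\sigma/\Lambda^2$ we have $|\partial_m\log\psi_m|\lesssim\Lambda/\sigma$; at the atoms this is the usual bound on the Gaussian hazard rate. Hence $1/2\le\psi_m/\psi_0\le2$.

Let $q$ be the intensity in which both groups have weight $\rho/2$ and outcome density $\psi_0$. Then $q\le\nu_\lambda$ and $q\le2\rho\bar\nu$. By \eqref{eq:speed}, $|\dot\nu_\lambda|\le sq$ with $s=Ca\Lambda/\sigma$. Also $\int d\dot\nu_\lambda=0$.

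Without the clipping of the $\eta_i$, \eqref{eq:match} would give $\E\dot\nu_\lambda=0$. That clipping acts with probability $O(e^{-\Lambda^2})$, and $\|\partial_m\psi_m\|_1\le1/\sigma$ for every $m$. Therefore $\|\E\dot\nu_\lambda\|_1\lesssim te^{-\Lambda^2}$. Apply Lemma \ref{lem:L2} to $\dot\nu_\lambda-\E\dot\nu_\lambda$, with $2s$ in place of $s$, and apply the bound after \eqref{eq:Gamma} to $\E\dot\nu_\lambda$. This yields
\[
\frac1W\sum_w\|\partial_{\theta_w}P_\theta\|_1\lesssim\Big(\frac{\Lambda^5a^2nB}{\kappa\sigma^2NW}\Big)^{1/2}+ne^{-\Lambda^2}
\le\Big(\frac{(\varepsilon/r_2)^{2+D}}{\Lambda}\Big)^{1/2}+o(1)=o(1),
\]
which proves \eqref{eq:goal}.

\subsubsection{The term $r_1\wedge n^{-\beta_\mu/d}$}
Take $\varepsilon=(r_1\wedge n^{-\beta_\mu/d})/\Lambda^2$ and $K=\lceil3\log_2n\rceil$. Then $t\le1$. Two points share a cube of depth $K$ with probability $O(1/n)$, so we may replace $\gamma_K$ by a fresh Gaussian for each point. The latent variable $\lambda$ now consists of $\zeta$, $\upsilon$ and the Gaussians of depth less than $K$. An outcome in group $i$ is
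\[
Y=a\eta_i+\sum_{k=1}^{K-1}a_k\gamma_k(x)+\tilde\sigma\xi,\qquad\tilde\sigma^2=\sigma^2+a_K^2,\quad\xi\sim\mathcal N(0,1).
\]
Let $q_\lambda$ be $\nu_\lambda$ with both group weights replaced by $\rho$. The densities of $\eta_0$ and $\eta_1$ are $O(f)$, so \eqref{eq:match} gives $\E q_\lambda\lesssim\rho\bar\nu$.

Put $Z_0=0$, $Z_k=\gamma_k(x)/a_k$ for $0<k<K$, and $Z_K=\xi/\tilde\sigma$. These are functions of $\lambda$ and the mark. The derivative of the intensity telescopes:
\[
\dot\nu_\lambda=a(\partial_\theta\eta_i)Z_K\,\nu_\lambda=\sum_{k=0}^{K-1}\dot\nu^{(k)}_\lambda,\qquad
\dot\nu_\lambda^{(k)}=a(\partial_\theta\eta_i)(Z_{k+1}-Z_k)\,\nu_\lambda .
\]
We apply Lemma \ref{lem:L1} to $\dot\nu^{(k)}$, with the $G=2^{kd}$ cubes of depth $k$ as subcells.

For $k\ge1$, let $\lambda^A$ omit the Gaussians attached to $A$ and to the cubes inside it. This determines $\nu_\lambda$ outside $A$. Given $\lambda^A$, the group and a covariate in $A$, the variables $Y,Z_k,Z_{k+1}$ are jointly Gaussian. Both $Z_k$ and $Z_{k+1}$ are centered and have covariance one with $Y$. Their difference is therefore centered and independent of $Y$, so $\E[\dot\nu^{(k)}_\lambda\mid\lambda^A]=0$ on $A$.

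For $k=0$, take $\lambda^A$ constant. By \eqref{eq:match}, $\E\dot\nu_\lambda=0$. Subtracting the terms with $k\ge1$ gives $\E\dot\nu_\lambda^{(0)}=0$.

By \eqref{eq:speed}, $|\dot\nu_\lambda^{(k)}|\lesssim a|Z_{k+1}-Z_k|\,q_\lambda$. The Gaussian $a(Z_{k+1}-Z_k)$ has standard deviation $O(2^{k\beta_\mu})$. With $s=C\Lambda2^{k\beta_\mu}$, the last term in Lemma \ref{lem:L1} is thus at most $n^Ce^{-\Lambda^2/2}$. Summing over $k$ and using $\beta_\mu\le d$ and $D\ge2$,
\[
\frac1W\sum_w\|\partial_{\theta_w}P_\theta\|_1\lesssim\frac{\Lambda^2\rho tB}{W}\sum_{k<K}2^{k(\beta_\mu-d)}+o(1)\lesssim\Lambda^3(\varepsilon/r_1)^D+o(1)=o(1).
\]
This proves \eqref{eq:goal} and completes the proof of Theorem \ref{thm:lower}.

\section{Proof of Main Lemmas}
The \emph{blocks of level $m$} are the $2^m$ dyadic time intervals of length $2^{-m}$. The \emph{transcript} $\Pi^m$ lists the states at all their endpoints in all passes. It has $O(2^mpS)$ bits and determines the coarser transcripts and $\sM$. The event $\Pi^m=\pi$ says that the points of each block take each of the $p$ listed incoming states to the listed outgoing state. Its indicator is therefore a product over blocks.

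For a configuration $\omega$ of one cell, let $m(\omega)$ be the first level at which its points lie in distinct blocks. Given $\lambda$ and $|\omega|=k$, the points are i.i.d.\ with law $\nu_\lambda/t$, and their times are uniform and independent of their marks. A union bound over pairs gives, for $m\ge1$,
\begin{equation}\label{eq:sep}
\bP\big(m(\omega)\ge m\mid\lambda,\ |\omega|=k,\ \text{all marks, the time of one given point}\big)\le k^22^{-m}\1(k\ge2).
\end{equation}

\subsection{Proof of Lemma \ref{lem:L2}}
Write $\boldsymbol\lambda=(\lambda_j)_j$, and let $e_j\in\R^W$ be the unit vector of the window containing cell $j$. The score of a cell is $U(\omega)=\sum_{z\in\omega}(d\dot\nu_\lambda/d\nu_\lambda)(z)$. Put $\mathbf U=\sum_jU_je_j$. By Cauchy--Schwarz, it suffices to prove
\begin{equation}\label{eq:fisher}
\E\|\E[\mathbf U\mid\sM]\|_2^2\lesssim\Lambda^3s^2\rho tB .
\end{equation}

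In Steps 1--4 we assume that $t\le1$, but we allow a \emph{helper}. The helper knows $\boldsymbol\lambda$, has private randomness, and chooses the starting state of each pass after seeing the last state of the previous one. The transcripts still factorize:
\begin{equation}\label{eq:rect}
\bP(\Pi^m=\pi\mid\boldsymbol\lambda,\text{all points})=a_\pi(\boldsymbol\lambda)\prod_{I\text{ of level }m}a_{\pi,I}(\text{points in }I).
\end{equation}
In Step 5 the helper will stand for the rest of a long stream.

\paragraph{Step 1: decomposition of the score.}
For one cell, define
\[
\varphi_\ell=e^{t(1-2^{-\ell})}\,U(\omega)\,\1(\omega\text{ lies in one block of level }\ell),\qquad u_\ell=\varphi_{\ell-1}-\varphi_\ell .
\]
Then $\varphi_0=U$, and $\varphi_\ell\to\varphi_\infty=e^tU(\omega)\1(|\omega|=1)$ in $L_2$. Hence $U=\varphi_\infty+\sum_{\ell\ge1}u_\ell$.

For $\ell\ge1$, \emph{split $\ell$} lets $\sL_j$ be the points of cell $j$ in the left halves of the blocks of level $\ell-1$. It lets $\sR_j$ be the remaining points together with $\lambda_j$. In \emph{split $0$}, $\sL_j=\omega_j$ and $\sR_j=\lambda_j$.

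Given $\lambda$, the function $u_\ell$ has conditional mean zero given either side of split $\ell$. Indeed, let $Q_I$ be the Poisson law on a block $I$. The signed measure $u_\ell Q_{[0,1]}$ is a sum over the blocks of level $\ell-1$. The summand for a block with halves $I,I'$ has no points outside that block, and inside it equals
\[
(UQ_I)\otimes(Q_{I'}-\delta_\emptyset)+(Q_I-\delta_\emptyset)\otimes(UQ_{I'}).
\]
All four factors have total mass zero, which proves the claim.

If $\omega$ lies in one block of level $\ell-1$ and meets both halves, then $m(\omega)\ge\ell$. Also $|\dot\nu_\lambda|\le sq$ and $q\le\nu_\lambda$. Therefore
\begin{equation}\label{eq:u}
u_\ell^2\lesssim s^2\big(\1(m(\omega)\ge\ell)+t2^{-\ell}\big)\,|\omega|\sum_{z\in\omega}\frac{dq}{d\nu_\lambda}(z).
\end{equation}

\paragraph{Step 2: a mixture of product laws.}
Since $q\le\nu_\lambda$ and $t\le1$, we have $\mathrm{Poi}(q)\le e\,\mathrm{Poi}(\nu_\lambda)$. As $2e<6$, we can generate $(\lambda_j,\omega_j)$ together with an auxiliary variable $V_j$ in the following way, independently across cells.
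\begin{enumerate}
\item With probability $1/2$, draw $(\lambda_j,\omega_j)$ from its law and put $V_j=(1,\lambda_j)$.
\item With probability $1/6$, draw $\lambda_j$ from its law and $\omega_j\sim\mathrm{Poi}(q)$ independently, and put $V_j=2$.
\item Otherwise draw from the remaining part of the law and put $V_j=(3,\lambda_j,\omega_j)$.
\end{enumerate}
Given $V=(V_j)_j$, the latent variables and the restrictions of the $\omega_j$ to disjoint time sets are all independent. Define
\[
\tilde u_\ell=2\cdot\1(\text{case 1})\,u_\ell\quad(\ell\ge1),\qquad
\tilde u_0=6e^{\|q\|_1}\,\1(\text{case 2},\,|\omega|=1)\sum_{z\in\omega}\frac{d\dot\nu_\lambda}{dq}(z).
\]
Their conditional means given $(\lambda,\omega)$ are $u_\ell$ and $\varphi_\infty$. Given $V$, each $\tilde u_\ell$ has conditional mean zero given either side of split $\ell$. For $\ell\ge1$ this is Step 1. For $\ell=0$ it follows from $\E\dot\nu_\lambda=0$ and $\int d\dot\nu_\lambda=0$.

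\paragraph{Step 3: the effect of one point.}
Fix a split. Let $P_j^m[\lambda,\omega]$ be the law of $O_j^m=(\Pi^m,V_{-j},\sL_{<j},\sR_{>j})$ when cell $j$ is given the input $(\lambda,\omega)$. By \eqref{eq:rect} and the independence in Step 2, its density factorizes over the helper and the blocks of level $m$. So Lemma \ref{lem:cut} applies. With $\lambda'$ an independent copy of $\lambda$, put
\[
h_m(\lambda,z)=H^2(P_j^m[\lambda,\{z\}],P_j^m[\lambda,\emptyset]),\qquad\tilde h_m=H^2(P_j^m[\lambda,\emptyset],P_j^m[\lambda',\emptyset]).
\]
We claim that
\begin{equation}\label{eq:J}
J_m\triangleq\sum_j\E\Big[\int h_m(\lambda,z)\,(\nu_\lambda+\bar\nu)(dz)+t\tilde h_m\Big]\lesssim2^mB\wedge n .
\end{equation}
The bound by $n$ follows from $H^2\le2$ and $Nt\le10n$. For the other bound, let $I_j=I(O_j^m;\lambda_j,\omega_j\mid V_j)$. Given $V$ all the $\sL_i$ and $\sR_i$ are independent, so conditioning on more of them can only increase the information about another. Thus
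\[
I_j\le I(\Pi^m;\sL_j\mid V,\sL_{<j},\sR)+I(\Pi^m;\sR_j\mid V,\sL,\sR_{>j}),
\]
and the chain rule gives $\sum_jI_j\lesssim2^mpS$.

Now $I_j$ is at least the expected squared Hellinger distance from $P_j^m[\lambda_j,\omega_j]$ to its average given $V_j$. In case 1, the empty configuration has probability $e^{-t}$ and the singletons have measure $e^{-t}\nu_\lambda$. The triangle inequality gives $\E\int h_m(\lambda,z)\nu_\lambda(dz)\lesssim I_j$. In case 2, the empty configuration has probability at least $1/e$, independently of $\lambda$. This gives $\E\tilde h_m\lesssim I_j$.

It remains to replace $\nu_\lambda$ by $\bar\nu$. By Lemma \ref{lem:cut}(a),
\[
H(P_j^m[\lambda,\{z\}],P_j^m[\lambda',\emptyset])=H(P_j^m[\lambda',\{z\}],P_j^m[\lambda,\emptyset]).
\]
Two triangle inequalities then give $h_m(\lambda,z)\le2h_m(\lambda',z)+8\tilde h_m$. Integrating against $\nu_{\lambda'}$ and taking expectations yields $\E\int h_m(\lambda,z)\bar\nu(dz)\lesssim I_j$. This proves \eqref{eq:J}.

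Since $q\lesssim\rho\bar\nu$, \eqref{eq:J} says that points drawn from $q$ receive only a fraction $O(\rho)$ of the available information. This is the source of the factor $1/\kappa$.

\paragraph{Step 4: bounds for each split.}
Let $A_\ell=\E\|\E[\sum_j\tilde u_{\ell,j}e_j\mid\Pi^0,\boldsymbol\lambda]\|_2^2$. This only increases if we condition on $(\Pi^\ell,\sR,V)$ for split $\ell$. We then apply Lemma \ref{lem:two} given $V$.

For $\ell\ge1$ only cells in case 1 contribute. For them take $\sL_j'=\emptyset$ and $\sR_j'=(\emptyset,\lambda_j)$. Both Hellinger distances in Lemma \ref{lem:two} compare $\omega$ with a subset of $\omega$. Refining the transcript to level $\ell\vee m(\omega)$ and using Lemma \ref{lem:cut}(b), we get
\[
A_\ell\lesssim\sum_j\E\Big[u_\ell^2\,|\omega|\sum_{z'\in\omega}h_{\ell\vee m(\omega)}(\lambda,z')\Big].
\]
Insert \eqref{eq:u}, and note that
\[
\big(\1(m(\omega)\ge\ell)+t2^{-\ell}\big)h_{\ell\vee m(\omega)}\le t2^{-\ell}h_\ell+2\sum_{m\ge\ell}\1(m(\omega)=m)h_m .
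\]
Condition on $\lambda$ and $|\omega|=k$. The mean of $(dq/d\nu_\lambda)(z)\,h_m(\lambda,z')$ is $t^{-1}\int h_m\,dq$ if $z$ and $z'$ are the same point, and $t^{-2}\|q\|_1\int h_m\,d\nu_\lambda$ otherwise. Both are $\lesssim\rho t^{-1}\int h_m\,d(\nu_\lambda+\bar\nu)$. Using \eqref{eq:sep} and then \eqref{eq:J},
\begin{align*}
A_\ell&\lesssim\frac{s^2\rho}{t}\Big(t2^{-\ell}J_\ell\sum_{k\ge1}\frac{k^4t^k}{k!}+\sum_{m\ge\ell}2^{-m}J_m\sum_{k\ge2}\frac{k^6t^k}{k!}\Big)\\
&\lesssim s^2\rho t\sum_{m\ge\ell}2^{-m}J_m\ \lesssim\ s^2\rho t\,(\Lambda B\wedge2^{-\ell}n).
\end{align*}
Consequently,
\begin{equation}\label{eq:Al}
\Big(\sum_{\ell\ge1}A_\ell^{1/2}\Big)^2\lesssim\Lambda^3s^2\rho tB .
\end{equation}

For $\ell=0$ only cells in case 2 contribute. For them take $\sL_j'=\emptyset$ and $\sR_j'=\lambda'$. When $\omega=\{z\}$, both squared distances are $\lesssim h_0(\lambda,z)+h_0(\lambda',z)+\tilde h_0$. Since $|\tilde u_0|\lesssim s$ and $q\lesssim\rho\bar\nu$,
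\begin{equation}\label{eq:A0}
A_0\lesssim s^2\sum_j\E\int\big(h_0(\lambda,z)+\tilde h_0\big)\,q(dz)\lesssim s^2\rho J_0\lesssim s^2\rho B .
\end{equation}

\paragraph{Step 5: conclusion.}
Let $t\le1$. There is no helper in the lemma, so $\sM$ is a function of the points. The assumption $\E\dot\nu_\lambda=0$ says that $\E[\varphi_\infty\mid\omega]=0$. Hence $\varphi_\infty$ contributes nothing to $\E[\mathbf U\mid\sM]$, and \eqref{eq:Al} gives \eqref{eq:fisher}.

Let $t>1$. Cut time into $T=\lceil t\rceil$ equal intervals and write $\mathbf U=\sum_{c=1}^T\mathbf U_c$ accordingly. Let $\Pi_c$ list the states at both ends of interval $c$ in all passes, and put $\Pi=(\Pi_c)_c$. Given $\boldsymbol\lambda$, the intervals are independent and the $\mathbf U_c$ are centered. Conditioning further on $\Pi$ restricts the points of each interval $c$ to a set determined by $\Pi_c$. The intervals therefore stay independent, and
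\[
F_c\triangleq\E[\mathbf U_c\mid\Pi,\boldsymbol\lambda]=\E[\mathbf U_c\mid\Pi_c,\boldsymbol\lambda],\qquad
\E\langle F_c,F_{c'}\rangle=\E\langle\mathbf U_c,\mathbf U_{c'}\rangle=0\quad(c\ne c').
\]
Interval $c$, after rescaling time, is a Poisson stream with mass $t/T\le1$ per cell. A helper who knows $\boldsymbol\lambda$ can simulate all the other intervals, and $\Pi_c$ is then the transcript of level $0$. By \eqref{eq:Al} and \eqref{eq:A0}, $\E\|F_c\|_2^2\lesssim\Lambda^3s^2\rho B$. Summing over the $T\le2t$ intervals proves \eqref{eq:fisher}.

\subsection{Proof of Lemma \ref{lem:L1}}
Let $P_j^m[\omega]$ be the law of $(\Pi^m,\boldsymbol\lambda_{-j})$ when $\omega_j=\omega$, and let $\Phi(\omega)$ be the corresponding law of $\sM$. Neither depends on $\lambda_j$. Given $\boldsymbol\lambda_{-j}$ the other cells are Poisson, so the density of $P_j^m[\omega]$ factorizes over blocks. Put $h_m(z)=H^2(P_j^m[\{z\}],P_j^m[\emptyset])$.

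As in case 1 of Step 3 above, $\int h_m\,d\bar\nu\lesssim I(\Pi^m;\omega_j\mid\boldsymbol\lambda)$. The $\omega_j$ are independent given $\boldsymbol\lambda$, so these informations sum to at most the entropy of $\Pi^m$. Together with $h_m\le2$, this gives
\begin{equation}\label{eq:J1}
\sum_j\int h_m\,d\bar\nu\lesssim2^mB\wedge n .
\end{equation}

By Mecke's formula, $\Gamma_j=\E\int[\Phi(\omega+z)-\Phi(\omega)]\,\dot\nu_\lambda(dz)$. Let $\omega^z$ be $\omega$ with all points in the subcell of $z$ removed. For $z\in A$, the law of $\omega^z$ given $\lambda$ depends only on $\lambda^A$. The hypothesis therefore gives $\E\int[\Phi(\omega^z+z)-\Phi(\omega^z)]\,\dot\nu_\lambda(dz)=0$. Subtracting,
\[
\Gamma_j=\E\int\big[\Phi(\omega+z)-\Phi(\omega)-\Phi(\omega^z+z)+\Phi(\omega^z)\big]\,\dot\nu_\lambda(dz).
\]
The bracket vanishes unless $\omega$ has a point in the subcell of $z$. Its norm is at most $4$. By Lemma \ref{lem:cut}(b) at level $m(\omega+z)$, its norm is also at most $16|\omega+z|\sum_{z'\in\omega+z}h_{m(\omega+z)}(z')$.

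Write $|\dot\nu_\lambda|\le sq_\lambda+(|\dot\nu_\lambda|-sq_\lambda)_+$, and use the bound $4$ on the second part. By Mecke's formula, the first part contributes at most
\[
16s\,\E\Big[|\omega|\sum_{z\ne z''\in\omega}\ \sum_{z'\in\omega}\frac{dq_\lambda}{d\nu_\lambda}(z)\,\1(z\sim z'')\,h_{m(\omega)}(z')\Big],
\]
where $z\sim z''$ means that the two points share a subcell. Given $\lambda$ and $|\omega|=k$, the mean of $(dq_\lambda/d\nu_\lambda)(z)\1(z\sim z'')h_m(z')$ equals $(tG)^{-1}\int h_m\,dq_\lambda$ if $z'=z$. It is at most $2\rho(tG)^{-1}\int h_m\,d\nu_\lambda$ if $z'=z''$ or if $z'$ is a third point. After averaging over $\lambda$, each is $\lesssim\rho(tG)^{-1}\int h_m\,d\bar\nu$. By \eqref{eq:sep} and \eqref{eq:J1}, the sum over cells is
\[
\lesssim\frac{s\rho}{tG}\sum_{k\ge2}\frac{k^6t^k}{k!}\sum_{m\ge1}2^{-m}(2^mB\wedge n)\lesssim\frac{\Lambda s\rho tB}G .
\]

\subsection{Proof of Lemma \ref{lem:cut}}
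The exchange in (a) does not change the product of the two densities, which determines $H$. For $i\notin I$ it follows that
\[
H(P_{I\cup\{i\}},P_\emptyset)=H(P_I,P_{\{i\}})\le H(P_I,P_\emptyset)+H(P_{\{i\}},P_\emptyset).
\]
Induction gives the first claim of (b).

Let $f_{00},f_{10},f_{01},f_{11}$ be the square roots of the densities of $P_I,P_{I\cup J},P_{I\cup K},P_{I\cup J\cup K}$. Since $f_{11}f_{00}=f_{10}f_{01}$,
\[
f_{11}^2-f_{10}^2-f_{01}^2+f_{00}^2=(f_{11}-f_{00})^2-(f_{10}-f_{01})^2 .
\]
Each square on the right has integral at most $4\Delta^2$, which proves the second claim.

\subsection{Proof of Lemma \ref{lem:two}}
Write $\|\cdot\|$ for the $L_2$ norm. Given $\Pi$, the vectors $\sL$ and $\sR$ are independent. Hence the projections
\[
E_j=\E[\,\cdot\mid\Pi,\sL_{<j},\sR]\qquad\text{and}\qquad E'_k=\E[\,\cdot\mid\Pi,\sL,\sR_{>k}]
\]
commute. The operators $T_j=(E_{j+1}-E_j)(E'_{j-1}-E'_j)$ are mutually orthogonal projections, and they are orthogonal to $E_1=\E[\,\cdot\mid\Pi,\sR]$.

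Let $u=\sum_iu_i$. The first factor of $T_j$ annihilates $u_i$ for $i<j$, and the second does so for $i>j$. Thus $T_ju=(1-E_j)(1-E_j')u_j$. Since $\|u\|^2=\sum_j\|u_j\|^2$, Bessel's inequality gives
\[
\|E_1u\|^2\le\sum_j\big(\|u_j\|^2-\|(1-E_j)(1-E_j')u_j\|^2\big)\le\sum_j\big(\|E_ju_j\|^2+\|E_j'u_j\|^2\big).
\]

Put $O=(\Pi,\sL_{<j},\sR_{>j})$. By conditional independence, $E_ju_j=\E[u_j\mid O,\sR_j]$. Fix $\sR_j=r$, and let $f_l$ be the density of $P_j[l,r]$. Put $\bar f=\E f_{\sL_j}$ and $f'=\E f_{\sL_j'}$, so that $f'\le e\bar f$. Since $\E u_j(\sL_j,r)=0$, Cauchy--Schwarz gives, pointwise in the value of $O$,
\[
\|\E[u_jf_{\sL_j}]\|_2^2=\|\E[u_j(f_{\sL_j}-f')]\|_2^2\le2(1+e)\bar f\ \E\Big[\|u_j\|_2^2\big(\sqrt{f_{\sL_j}}-\sqrt{f'}\big)^2\Big].
\]
Divide by $\bar f$ and integrate over the value of $O$ and over $r$. By convexity of $H^2$,
\[
\|E_ju_j\|^2\le8\,\E\big[\|u_j\|_2^2\,H^2(P_j[\sL_j,\sR_j],P_j[\sL_j',\sR_j])\big].
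\]
The bound for $E_j'u_j$ is symmetric.

\end{document}
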